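# The Exact Limiting Loss of Optimal Weighted Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing theory of weighted random forests compares estimated weights with the best possible weights, but does not say how good the best weighted forest is. In this paper, we compute its loss for Breiman's algorithm, with bootstrap sampling, random feature selection and CART splits, in sparse regression with $p$ uniform binary predictors. With $p^{\beta}$ trees, the best loss and the losses of the two algorithms of Chen, Yu and Zhang converge to a limit $R(\beta)$, given by a variational formula, at every continuity point of $R$. The limit is the same for all sample sizes between a power of $\log p$ and $\exp(p^{o(1)})$, and it vanishes beyond a finite critical exponent. Weighting therefore makes the forest consistent for every sparse regression function, including interactions on which equal weights do no better than a constant. For the parity of $s$ variables, weighting starts to help at $p^{s-1}$ trees and gives consistency at $p^{2^s-2}$ trees. For two variables, $R$ is an infinite staircase with jumps at $2,4/3,8/7,\ldots$.

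## 1. Introduction

A random forest (RF; Breiman, 2001) grows many regression trees, each on its own bootstrap sample and with random candidate variables at every node, and reports their simple average. The randomization makes some trees much better than others. How much can be gained by weighting them unequally, and how many trees must be grown before the gain appears?

Several weighting schemes exist. Winham et al. (2013) score each tree by its out-of-bag error, and Beck et al. (2023) allow a bounded amount of negative weight. Chen, Yu and Zhang (2023) choose the weights by Mallows-type criteria and report large gains on several data sets. For trees whose splits ignore the response, they show that the ratio of the resulting loss to that of the best weighted forest tends to one. A ratio statement leaves open how small the best loss is, and whether it is below the loss of equal weights at all. Chen, Klusowski and Tan (2023) quantify the gain of stacking over model selection for nested regressions. We know of no comparable calculation for Breiman's forest.

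With equal weights, consistency in high dimension is known under conditions such as submodularity (Syrgkanis and Zampetakis, 2020), sufficient impurity decrease (Chi et al., 2022) and additivity (Klusowski and Tian, 2024). Some condition is needed. For uniform binary predictors, Tan et al. (2024) show that greedy trees and their simple averages require exponentially many observations to learn $x_1x_2$. The remedies studied there and by Blum et al. (2024) change the way trees are built.

We work with the same design, leave the trees unchanged, and determine exactly what weighting achieves.

- Theorem 1 gives the limiting loss of the best weighted forest as a function of the number of trees. Both algorithms of Chen, Yu and Zhang attain it.
- Theorem 2 shows that polynomially many trees and polylogarithmically many observations give consistency in every sparse model. It also evaluates the critical number of trees for a class of models.
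- Theorem 3 treats parities explicitly and shows that bounded negative weights can reduce the critical exponent from $2^s-2$ to nearly $s-1$.

The best weights rest on rare trees, so the analysis is one of large deviations. All trees share one data set, and probabilities must be computed conditionally on it. The resulting formula and its second-moment proof follow the pattern of the generalized random energy model (Derrida, 1985), in the nonhierarchical form of Bolthausen and Kistler (2006). A separate argument controls the unboundedly many lower levels of all trees at once.

Section 2 sets up the problem, Section 3 states the general results, Section 4 gives examples and Section 5 concludes. Appendix A specifies the trees, and Appendix B contains the conditions and proofs.

## 2. Model and Problem Formulation

Let $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, be independent copies of $(y,\mathbf x)$, where $\mathbf x$ is uniform on $\{-1,1\}^p$. The predictors in $S=\{1,\ldots,s\}$ are *relevant*. The others are *noise variables*, independent of $\zeta=(\mathbf x_S,y)$. The law of $\zeta$ stays fixed as $n,p\to\infty$, and the algorithms do not know $S$. Write $\mu=\mathbb E(y\mid\mathbf x)$. The errors may be heteroscedastic. Norms and inner products of functions are those of $L^2$ under the population law.

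Let $\hat\mu_{(1)},\ldots,\hat\mu_{(M_n)}$ be the trees of Breiman's forest, with $q$ candidate variables per node and minimum node size $n_{\min}$. For $\mathbf w$ in the simplex $\mathcal H=\{\mathbf w\in[0,1]^{M_n}:\sum_m w_{(m)}=1\}$, put

$$\hat\mu_{\mathbf w}=\sum_{m=1}^{M_n}w_{(m)}\hat\mu_{(m)},\qquad L_n(\mathbf w)=\|\hat\mu_{\mathbf w}-\mu\|^2 .$$

Equal weights are denoted by $\mathbf w_0$.

The fitted values have the form $\mathbf P(\mathbf w)\mathbf y$, where $\mathbf P(\mathbf w)$ is the weighted average of the smoothing matrices of the trees. Each of these matrices has nonnegative entries and trace equal to the number of leaves. The algorithms of Chen, Yu and Zhang minimize

$$\sum_{i=1}^n\{y_i-\hat\mu_{\mathbf w}(\mathbf x_i)\}^2+2\sum_{i=1}^n\hat e_i^2P_{ii}(\mathbf w). \tag{1}$$

In 1step-WRF$_{\rm opt}$, the $\hat e_i$ are the residuals at $\mathbf w$. In 2steps-WRF$_{\rm opt}$, they are the residuals at a preliminary weight vector. We write $\widehat{\mathbf w}$ for a minimizer in either case. Our aim is to find the limits of $L_n(\widehat{\mathbf w})$ and $\inf_{\mathcal H}L_n$ when

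$$\log M_n/\log p\to\beta<\infty. \tag{2}$$

## 3. Limiting Loss of Mallows-type Weighted RFs

### 3.1 Templates and Their Costs

A *cell* $C$ of depth $k$ is obtained by fixing $k$ predictors, and has volume $|C|=2^{-k}$. The other predictors are *free* in $C$. A *face* is a cell that fixes only relevant variables. The face $F(C)$ of a cell is obtained by dropping its restrictions on noise variables. Let $\mu_C$ and $\sigma_C^2$ be the mean and variance of $y$ in $C$; they depend only on $F(C)$. For $j$ free in $C$, define the unit vectors

$$\phi_C=\frac{\mathbf 1_C\,(y-\mu_C)}{\sigma_C|C|^{1/2}},\qquad \phi_{C,j}=\phi_C\,x_j .$$

The split $(C,j)$ is *visible* if $\mathbb E\phi_{C,j}\ne0$, that is, if it decreases the population impurity. Otherwise it is *null*. A null split on a relevant variable is *blind*. The variance effect of a null split is

$$\rho(C,j)=\mathbb E\{(y-\mu_C)^2x_j\mid C\}/\sigma_C^2,$$

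which is zero for noise variables. A blind split is *hidden* if $|\rho|<\rho_0:=\sqrt2-1$. The hidden splits turn out to be the ones that require polynomially many trees. A face is *terminal* if all its splits on relevant variables are hidden.

A *template* $T$ is a finite binary decision tree on $x_1,\ldots,x_s$ and on $r\ge0$ placeholder noise variables $\xi_1,\ldots,\xi_r$. Each placeholder is used at least once, and no variable occurs twice on a path. If node $t$ makes the split $(C,j)$, write $\phi_t=\phi_{C,j}$. For $B\subseteq\{1,\ldots,r\}$, let $\Pi_B$ be conditional expectation given $\zeta$ and $(\xi_b)_{b\in B}$. The *cost* of $T$ is

$$c(T)=\min\ \{\|z\|^2+\|u\|^2-r\}, \tag{3}$$

where the minimum is over functions $z,u$ of $(\zeta,\xi_1,\ldots,\xi_r)$ such that

$$|\langle z+u,\phi_t\rangle|\ge\sqrt2\ \text{ for every null node }t,\qquad \|\Pi_Bz\|^2\le|B|\ \text{ for every }B. \tag{4}$$

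The span $V_T$ of the functions $\Pi_B\phi_t$, with $t$ null, is invariant under every $\Pi_B$. Projection onto $V_T$ therefore preserves (4), and the problem is finite-dimensional. It is feasible with $z=0$ and a large generic $u$.

We will show that, given the data, a tree begins with $T$ with probability about $p^{-c(T)}$. In (3), $z$ represents a fluctuation of the data and $u$ a fluctuation of one bootstrap sample. Their probabilities are about $p^{-\|z\|^2}$ and $p^{-\|u\|^2}$, and there are about $p^r$ ways to fill the placeholders. The first constraint in (4) says that each null split beats the best competing noise variable. The second reflects that the data are drawn only once: a fluctuation involving $|B|$ noise variables has only $p^{|B|}$ chances to occur, however many trees are grown.

A *completion* of $T$ is obtained by repeatedly splitting leaves on relevant variables, never by a hidden split, until every leaf has a terminal face. For any tree or template $T$, let $g_T$ equal $\mu_C$ on each leaf $C$, and let $\bar g_T=\mathbb E(g_T\mid\mathbf x_S)$. For $\beta\ge0$, define

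$$K_\beta=\overline{\rm conv}\,\{\bar g_{T'}:\ T'\text{ is a completion of some }T\text{ with }c(T)\le\beta\},$$

$$R(\beta)=\min_{g\in K_\beta}\|\mu-g\|^2 .$$

The function $R$ is nonincreasing and depends only on the law of $\zeta$.

### 3.2 Asymptotic Loss

The conditions are listed in Appendix B.1. They cover the choices $q=\lceil p/3\rceil$ and $n_{\min}=\sqrt n$ that Chen, Yu and Zhang use for CART trees, whenever $(\log p)^{17}\le n\le\exp(p^{o(1)})$. For $a\geq0$, we also consider the weight set of Beck et al. (2023),

$$\mathcal H_a=\Big\{\mathbf w:\sum_mw_{(m)}=1,\ \sum_m|w_{(m)}|\le1+2a\Big\}=(1+a)\mathcal H-a\mathcal H .$$

**Theorem 1 (Limiting Loss).** *Assume Conditions 1–3, and (2) with $\beta>0$. Then $L_n(\widehat{\mathbf w})-\inf_{\mathcal H}L_n=o_p(1)$ and*

$$R(\beta)-o_p(1)\ \le\ \inf_{\mathbf w\in\mathcal H}L_n(\mathbf w)\ \le\ R(\beta-)+o_p(1).$$

*In particular, both losses converge in probability to $R(\beta)$ for all but countably many $\beta$. For fixed $a$, the same holds with $\mathcal H$ replaced by $\mathcal H_a$ and $K_\beta$ by $(1+a)K_\beta-aK_\beta$.*

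Let $\beta^*=\inf\{\beta\ge0:R(\beta)=0\}$. If $\beta>\beta^*$, both algorithms are consistent. If $\beta<\beta^*$, no weights in $\mathcal H$ are consistent, even when chosen with knowledge of $\mu$.

Call a tree on the relevant variables *exact* if $\mu$ is constant on each of its leaves. Let $\kappa$ be the least number of blind splits in an exact tree.

**Theorem 2 (Critical Number of Trees).** *Assume Conditions 1–3.*

*(a) We have $\beta^*\le2s\kappa<s2^s$. If $\beta>2s\kappa$, then $L_n(\widehat{\mathbf w})=o_p(1)$ even without Condition 3.*

*(b) We have $\beta^*=0$ if and only if the one-leaf template has an exact completion. If $\beta^*>0$, then for every sequence $M_n$, however large,*

$$\liminf_{n\to\infty}\mathbb EL_n(\mathbf w_0)\ge R(0)^2/\|\mu\|^2>0 .$$

*(c) If every blind split has $\rho=0$, then $\beta^*=2\kappa$.*

The factor 2 in (c) comes from sharing the data. Averaged over data sets, a blind split at the root has probability about $1/p$. For a typical fixed data set, the bootstrap must supply the whole fluctuation, and the probability is $p^{-2+o(1)}$.

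## 4. Examples

### 4.1 Parities

**Theorem 3 (Parities).** *Let $y=\alpha x_1\cdots x_s+e$, where $s\ge2$, $\alpha\ne0$, and $e$ is centered and independent of $\mathbf x$. Assume Conditions 1 and 2.*

*(a) We have $R(\beta)=\alpha^2$ for $\beta<s-1$, $\ 0<R(\beta)<\alpha^2$ for $s-1<\beta<2^s-2$, and $R(\beta)=0$ for $\beta\ge2^s-2$.*

*(b) If $s=2$ and $\beta>1$, then $R(\beta)=\alpha^2(1-2^{-d})^2$, where $d$ is the least nonnegative integer with $2/(2-2^{-d})\le\beta$.*

*(c) If $\beta>s-1$, minimizing (1) over $\mathcal H_a$ is consistent for every sufficiently large fixed $a$. If $0<\beta<s-1$, the best loss over $\mathcal H_a$ tends to $\alpha^2$ for every fixed $a$.*

By Theorem 2(b), equal weights do asymptotically no better than the zero function here. For $s=2$, optimal weights give the following limits.

| $\beta$ | $(0,1]$ | $\cdots$ | $[16/15,8/7)$ | $[8/7,4/3)$ | $[4/3,2)$ | $[2,\infty)$ |
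|---|---|---|---|---|---|---|
| $R(\beta)/\alpha^2$ | $1$ | $\cdots$ | $49/64$ | $9/16$ | $1/4$ | $0$ |

### 4.2 Variance Effects

The critical exponent is not determined by $\mu$ alone. Let $\mu=\alpha x_1x_2$ and $\mathbb E(y^2\mid\mathbf x)\propto1+x_1/4$. The root is terminal, so $\beta^*>0$. Consider the template that splits on $\xi$ and then on $x_1$ in both children. The unit vectors $\xi y/\|y\|$ and $\xi x_1y/\|y\|$ have inner product $1/4$. Choose $g$ in their span whose inner products with them are $\sqrt2$ and $2$, so that $\|g\|^2=16(6-\sqrt2)/15$. Then $z=g/\|g\|$ and $u=g-z$ satisfy (4). Hence $\beta^*\le(\|g\|-1)^2<1.47$, compared with $\beta^*=2$ for homoscedastic errors.

Variance effects also matter when comparing our results with Tan et al. (2024). For $\mu\propto x_1x_2+x_2x_3+x_1x_2x_3$ with small homoscedastic errors, the root split on $x_1$ has $\rho\approx2/3$, and $\mu$ is constant on every terminal face. Proposition 2 below then implies that a single tree is consistent, although $\mu$ lacks the merged staircase property. This disagrees with the necessity part of their informal Theorem 1.1 in its full generality. The point is that a variable uncorrelated with $y$ need not be exchangeable with the noise variables. There is no conflict for parities, and our proofs use none of their results.

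## 5. Conclusion

We have determined the limiting loss of optimally weighted Breiman forests in sparse regression with uniform binary predictors. Weighting changes which models the forest can learn, at a price in trees given by (3). The result describes an existing method and is not a faster algorithm than exhaustive search over $s$-subsets. Continuous or dependent predictors, fully grown trees and growing $s$ remain open, as does the exact limit in the boundary case $|\rho|=\rho_0$.

## Appendix A. Tree-Building Algorithm

Given the data, the trees are independent and are built as follows.

1. Draw $n$ observations with replacement, and let $h_i$ be the multiplicity of observation $i$.
2. Index the possible nodes by their *positions* $t\in\bigcup_{k\ge0}\{-1,1\}^k$. For each position, independently draw a list $Q_t$ of $q$ predictors uniformly without replacement.
3. If node $t$ has cell $C$ and holds at least $n_{\min}$ bootstrap observations, split it on the $j\in Q_t$ with the largest decrease $\Delta(C,j)$ of the bootstrap residual sum of squares. Only splits with two nonempty children are eligible, and ties go to the earliest entry of $Q_t$.
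4. In each leaf, predict the mean response of its bootstrap observations.

A node of depth $k$ has volume $2^{-k}$, whichever variables were used.

## Appendix B. Proofs of Theorems 1–3

### B.1 Regularity Conditions

Put $\Lambda=\log p$ and $H=\log(np)$.

**Condition 1.** $|y|\le1$, and ${\rm Var}(y\mid\mathbf x_S)>0$ at every value of $\mathbf x_S$.

**Condition 2.** $H=p^{o(1)}$, $\ H^8\le n_{\min}\le n/H^2$, and $q/p$ converges to a limit in $(0,1)$.

**Condition 3.** No blind split has $|\rho|=\rho_0$.

The exponents in Condition 2 are not optimized. Condition 3 excludes finitely many equalities. No condition is imposed on the fitted trees or on the oracle risk.

Throughout, (2) holds with $\beta\ge0$. "With high probability" means with probability tending to one. An event is *overwhelming* if its complement has probability $O(p^{-A})$ for every $A$. An overwhelming event for one tree holds for all $M_n$ trees with high probability.

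### B.2 Preliminary Results

Suppose that $C'\subseteq C$ fixes $k$ more noise variables than $C$, and that $(C',j)$ is null. Then

$$\langle\phi_C,\phi_{C',j}\rangle=\rho(C',j)\left(\frac{|C'|\sigma_{C'}^2}{|C|\sigma_C^2}\right)^{1/2},\qquad \frac{|C'|\sigma_{C'}^2}{|C|\sigma_C^2}\le2^{-k}. \tag{5}$$

For the identity, replace $y-\mu_C$ by $y-\mu_{C'}$, which is allowed because the split is null. For the inequality, put $F=F(C')$ and note that $|C'|\sigma_{C'}^2=2^{-k}|C\cap F|\sigma_F^2\le2^{-k}|C|\sigma_C^2$. If $t$ is a strict ancestor of $t'$ and has cell $C$, then $\langle\phi_t,\phi_{t'}\rangle=\pm\langle\phi_C,\phi_{t'}\rangle$. Nodes with disjoint cells have orthogonal vectors. In particular, the noise nodes of a template have orthonormal $\phi_t$.

**Lemma 1 (Gärtner–Ellis; Dembo and Zeitouni, 1998, Theorem 2.3.6).** *Let $W_n$ be random vectors in a fixed Euclidean space, with $\Lambda^{-1}\log\mathbb E\exp(\Lambda\langle\lambda,W_n\rangle)\to\|\lambda\|^2/4$ for every $\lambda$. Then, for closed $K$ and open $O$,*

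$$\Pr(W_n\in K)\le p^{-\inf_K\|w\|^2+o(1)},\qquad \Pr(W_n\in O)\ge p^{-\inf_O\|w\|^2-o(1)}. \tag{6}$$

Since $\Lambda=o(n)$, a Taylor expansion verifies the hypothesis for $W_n=(2n\Lambda)^{-1/2}\sum_{i=1}^nv_i$ whenever the $v_i$ are independent, centered and uniformly bounded, with average covariance tending to the identity.

For a given tree, define

$$G(\phi)=(2n\Lambda)^{-1/2}\sum_{i=1}^nh_i\,\phi(\mathbf x_i,y_i).$$

Let $V$ be a fixed finite-dimensional space of bounded centered functions of $(\zeta,\xi_1,\ldots,\xi_r)$. For a tuple $J$ of $r$ distinct noise variables, define $Z_J,U_J\in V$ by

$$\langle Z_J,\phi\rangle=\frac{\sum_i\phi(\zeta_i,\mathbf x_{iJ})}{\sqrt{2n\Lambda}},\qquad \langle U_J,\phi\rangle=\frac{\sum_i(h_i-1)\phi(\zeta_i,\mathbf x_{iJ})}{\sqrt{2n\Lambda}}\qquad(\phi\in V).$$

After substituting $\mathbf x_J$ for $\xi$, we have $G(\phi)=\langle Z_J+U_J,\phi\rangle$.

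**Lemma 2.** *The bounds (6) hold for $U_J$ conditionally on the data, uniformly over $J$ and over data sets in an overwhelming event. They also hold unconditionally for the pair $(Z_J,U_J)$.*

*Proof.* By Hoeffding's inequality, with overwhelming probability the empirical first and second moments of an orthonormal basis of $V$ are within $n^{-1/4}$ of their expectations for all $J$. Given the data, $U_J$ is a normalized sum of $n$ independent centered draws from the empirical distribution. Lemma 1 applies along every sequence of such data sets, which gives the uniform statement.

On this event the conditional moment generating function of $U_J$ at $\Lambda\lambda$ is $p^{\|\lambda\|^2/4+o(1)}$. Off it, Hoeffding's lemma bounds it by $p^{O(1)}$. The moment generating function of $Z_J$ is also $p^{O(1)}$, so the exceptional data sets contribute negligibly to that of the pair, by the Cauchy–Schwarz inequality. Thus Lemma 1 applies to the pair. ∎

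Let $k_n=\lceil\log_2(n/n_{\min})\rceil+1$. A cell $C$ of depth at most $k_n$ has $n|C|\ge H^8/4$. Call it *balanced* if $\max_ih_i\le H$ and

$$\Big|\sum_{i:\,\mathbf x_i\in C\cap F}h_i^ky_i^l-k\,n|C\cap F|\,\mathbb E(y^l\mid F)\Big|\le H^2(n|C|)^{1/2}$$

for all faces $F\subseteq F(C)$, $k\in\{1,2\}$ and $l\in\{0,1,2\}$. For a given cell, this property depends only on the $h_i$, the $\zeta_i$ and the set of rows in $C$.

We will use the following estimate several times. Let $C$ be balanced and let $j$ be a noise variable free in $C$. Let $\chi=x_j\mathbf 1_C|C|^{-1/2}\{f_0(\mathbf x_S)+f_1(\mathbf x_S)y\}$, with $f_0,f_1$ from a fixed finite collection and $\|\chi\|>0$. Then $G(\chi)=\sum_{i:\mathbf x_i\in C}\gamma_ix_{ij}$, where

$$\sum_i\gamma_i^2=\{\|\chi\|^2+o(1)\}/\Lambda,\qquad \Lambda\max_i|\gamma_i|\to0. \tag{7}$$

If these $x_{ij}$ are conditionally independent uniform signs, Hoeffding's inequality gives, for $\tau>0$, the conditional bound

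$$\Pr\{G(\chi)\ge\tau\}\le p^{-\tau^2/(2\|\chi\|^2)+o(1)}. \tag{8}$$

**Lemma 3.** *Fix $\eta\in(0,1)$. With overwhelming probability, all cells of depth at most $k_n$ are balanced and the tree $T$ has the following properties.*

*(a) Its leaves have depths between $k_n-2$ and $k_n$, and its prediction is $g_T+o(1)$ uniformly.*

*(b) Uniformly over cells $C$ of depth below $k_n$ and free $j$,*

$$\{\Delta(C,j)/(2\Lambda\sigma_C^2)\}^{1/2}=\{1+o(1)\}|G(\phi_{C,j})|+o(1).$$

*For visible splits, both sides tend to infinity.*

*(c) Every split $(C,j)$ made by the tree has $|G(\phi_{C,j})|\ge\sqrt2-\eta$.*

We call such a tree *regular*, with $\eta$ as small as the argument at hand requires.

*Proof.* The counts $h_i$ are independent Poisson(1) variables conditioned to sum to $n$, an event of probability at least $1/(e\sqrt n)$. For independent Poisson counts, $\Pr(\max h_i>H)\le e^{-H\log H+O(H)}$. Truncation at $H$ changes the expectation of each sum above by $o(1)$. The truncated summands are bounded by $H^2$ and have total variance at most $15n|C|$. By Bernstein's inequality, each required bound fails with probability $e^{-\Omega(H^4)}$. There are $e^{O(H^2)}$ cells, so balance is overwhelming, also after conditioning.

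Part (a) follows from balance. For (b), let $N,\bar y,\bar x_j$ be the bootstrap count and means in $C$. Then

$$\Delta(C,j)=\frac{\{\sum_{\mathbf x_i\in C}h_i(y_i-\mu_C)x_{ij}-N(\bar y-\mu_C)\bar x_j\}^2}{N(1-\bar x_j^2)}.$$

Balance of $C$ and its children gives $N\sim n|C|$, $\bar x_j=o(1)$ and $N(\bar y-\mu_C)\bar x_j=O(H^4)=o(\sqrt{n|C|\Lambda})$. For a visible split, the sum has order $n|C|$. This proves (b).

For (c), fix a cell $C$ and a position $t$. Condition on the $h_i$, the $\zeta_i$, the columns fixed in $C$ and $Q_t$, and suppose that $C$ is balanced. The statistics $G(\phi_{C,j})$ of the at least $q-s-k_n$ free noise candidates are independent. By (7), Lemma 1 applies to $G(\phi_{C,j})/\sqrt2$. Each statistic therefore exceeds $\sqrt2-\eta/2$ with probability at least $p^{-1+\eta/2}$. The probability that none does is $\exp\{-\Omega(p^{\eta/2})\}$. Take a union bound over the $e^{O(H^2)}$ pairs $(C,t)$ and apply (b). ∎

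**Lemma 4.** *Let $T'$ be a completion of $T$. For any $\delta>0$ and $D$, there is a template $T''$ extending $T$ with $c(T'')\le c(T)$ and all leaves at depth at least $D$, such that outside a set of volume $\delta$ the leaves of $T'$ and $T''$ containing a point have the same face.*

*Proof.* We enlarge $T$ while maintaining a feasible pair $(z,u)$ with objective $c(T)$.

First, any leaf $C$ can be split on a new placeholder $\xi$: add $\phi_{C,\xi}/\sqrt2$ to both $z$ and $u$. This function is odd in $\xi$, so it is orthogonal to all functions used earlier. The objective changes by $\frac12+\frac12-1=0$. The old node constraints are unchanged, and the new one holds with equality. Also, $\|\Pi_Bz\|^2$ increases by at most $1/2$, and only when $B$ contains the new index. Thus (4) is preserved.

A visible split adds no constraint. A blind split $(C,v)$ can be added whenever $b=\langle z+u,\phi_{C,v}\rangle$ has $|b|\ge\sqrt2$. The children $C_\pm$ of a noise split satisfy

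$$\phi_{C_\pm,v}=(\phi_{C,v}\pm\xi\phi_{C,v})/\sqrt2. \tag{9}$$

By (5), the step above therefore replaces $b$ by $b/\sqrt2\pm\rho$ in the two children. Following the child with larger $|b|$ iterates the map $x\mapsto x/\sqrt2+|\rho|$, whose fixed point is $\sqrt2|\rho|/\rho_0$. If $|\rho|>\rho_0$, a bounded number of steps gives $|b|\ge\sqrt2$, whatever the starting value.

So any non-hidden split can be made on a fixed fraction of a leaf. Repeating this on the remaining pieces makes it on all but an arbitrarily small fraction. Treat the splits of $T'$ in order, and finally add noise splits to reach depth $D$. ∎

### B.3 The Upper Levels of the Trees

A tree *begins with* $(T,J)$ if its top part is the template $T$ with the placeholders replaced by the distinct noise variables $J$.

**Proposition 1.** *Assume Conditions 1 and 2.*

*(a) If $c(T)>\beta$, then with high probability no tree begins with $(T,J)$ for any $J$.*

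*(b) Let $c(T)<\beta$, and let $I$ be a deterministic set of $\Omega(p)$ noise variables. With high probability, some tree begins with $(T,J)$ for some $J$ with entries in $I$.*

*Proof.* Take $V=V_T$.

(a) The vector $\Pi_BZ_J$ depends on $J$ only through its entries indexed by $B$. By Lemma 2 and a union bound over $p^{|B|}$ choices, with high probability $\|\Pi_BZ_J\|^2\le|B|+\eta$ for all $J$ and $B$. On this event, a regular tree beginning with $(T,J)$ has $(Z_J,U_J)$ in the closed set obtained by relaxing every constraint in (4) by $\eta$. By compactness, the minimum $m_\eta$ of $\|z\|^2+\|u\|^2$ on that set tends to $c(T)+r$ as $\eta\to0$. A union bound over trees and tuples gives $M_np^{r-m_\eta+o(1)}$, which tends to zero for small $\eta$.

(b) Start from an optimal pair in (3). Multiply $z$ by $1-\theta$, and adjust $u$ so that $z+u$ is multiplied by $1+\theta$. For small $\theta>0$, the new pair satisfies $c':=\|z\|^2+\|u\|^2-r<\beta$ and

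$$|\langle z+u,\phi_t\rangle|\ge\sqrt2(1+\theta)\ \text{ for null }t,\qquad \|\Pi_Bz\|^2\le(1-\theta)|B| .$$

Take $\eta$ much smaller than $\theta$. Let $J$ range over a product of $r$ disjoint subsets of $I$, each of size $\Omega(p)$. Put $\mathcal J=\{J:\|Z_J-z\|<\eta\}$.

*Step 1: the size of $\mathcal J$.* Condition on $\zeta_1,\ldots,\zeta_n$. We have $\Pi_\emptyset z=0$, and $\Pi_\emptyset Z_J=O_p(\Lambda^{-1/2})$ does not depend on $J$. The vector $(1-\Pi_\emptyset)Z_J$ has independent centered summands, whose average conditional covariance tends to the identity by the law of large numbers. Hence, with high probability, Lemma 1 shows that the conditional mean of $|\mathcal J|$ is at least $p^{r-\|z\|^2-o(1)}$.

Disjoint tuples give conditionally independent events. If $J$ and $J'$ agree exactly on $B\ne\emptyset$, consider

$$\big((\Pi_B-\Pi_\emptyset)Z_J,\ (1-\Pi_B)Z_J,\ (1-\Pi_B)Z_{J'}\big).$$

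The three underlying function spaces are orthogonal, because the last two are independent and centered given $\zeta$ and the shared variables. Lemma 1 applies as before and gives

$$\Pr(J,J'\in\mathcal J\mid\zeta_1,\ldots,\zeta_n)\le p^{-2\|z\|^2+\|\Pi_Bz\|^2+O(\eta)} .$$

There are at most $p^{2r-|B|}$ such pairs. The ratio of the conditional variance of $|\mathcal J|$ to its squared mean is thus at most

$$\sum_{B\ne\emptyset}p^{-|B|+\|\Pi_Bz\|^2+O(\eta)}\le2^rp^{-\theta+O(\eta)}\to0 .$$

So $|\mathcal J|\ge p^{r-\|z\|^2-o(1)}$ with high probability.

*Step 2: producing the tree.* Let $A_J$ be the event that $J\in\mathcal J$, that $\|U_J-u\|<\eta$, and that at every internal node $t$ of $T$ the list $Q_t$ meets $S\cup J$ in exactly the prescribed variable. The requirement on the lists has probability bounded away from zero. Write $\Pr^*$ for probability given the data. By Step 1 and Lemma 2, with high probability

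$$\sum_J{\Pr}^*(A_J)\ge p^{-c'-o(1)} .$$

Let $A_J'$ be the part of $A_J$ on which the tree does not begin with $(T,J)$. For a regular tree, Lemma 3(b) shows that this requires a noise variable $j\notin J$ with $|G(\phi_{C,j})|\ge\sqrt2(1+\theta/2)$ in some cell $C$ of $(T,J)$. Condition on the $h_i$, the $\zeta_i$, the columns $J$ and the lists. These determine $A_J$ and whether those cells are balanced. If they are, (8) bounds the probability of such a $j$ by $p^{1-(1+\theta/2)^2+o(1)}\le p^{-\theta}$. Bounding $\Pr(A_J)$ by Lemma 2, we obtain

$$\sum_J\Pr(A_J')\le p^{-c'-\theta+O(\eta)} .$$

By Markov's inequality, $\sum_J\Pr^*(A'_J)\le p^{-c'-\theta/2}$ with high probability. The events $A_J\setminus A_J'$ are disjoint, so their union has conditional probability at least $p^{-c'-o(1)}$. The trees are conditionally independent and $c'<\beta$, which proves (b). ∎

### B.4 The Lower Levels of the Trees

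By Condition 3, we can fix $\epsilon\in(0,1/2)$ such that every blind split satisfies

$$\frac{\sqrt2|\rho|+2\epsilon}{\rho_0}<\sqrt2-2\epsilon\ \text{ if it is hidden},\qquad \frac{\sqrt2|\rho|-2\epsilon}{\rho_0}>\sqrt2+2\epsilon\ \text{ otherwise}. \tag{10}$$

Let $j$ be a noise variable free in $C$, and let $(F,v)$ be a blind split of a face $F\subseteq F(C)$. Put $\psi=\phi_{C\cap F,v}$ and $\lambda=\langle\psi x_j,\phi_{C,j}\rangle$. By (5), $|\lambda|\le|\rho(F,v)|\le1$, and $\lambda=\rho(F,v)$ if $F=F(C)$. Call the pair $(C,j)$ *atypical* if either

- $|G(\phi_{C,j})|>\sqrt2+\epsilon$, or
- $|G(\phi_{C,j})|\ge\tau:=\sqrt2-\epsilon^2/8$ and $|G(\psi x_j-\lambda\phi_{C,j})|>\epsilon$ for some such $(F,v)$.

The function $\psi x_j-\lambda\phi_{C,j}$ is orthogonal to $\phi_{C,j}$ and has norm at most one. In the second case, one of the four functions $\chi=\pm\tau\phi_{C,j}\pm\epsilon(\psi x_j-\lambda\phi_{C,j})$ therefore has $G(\chi)\ge\tau^2+\epsilon^2\ge\|\chi\|^2$. So, under the hypotheses of (8) and for large $n$,

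$$\Pr\{(C,j)\text{ is atypical}\}\le p^{-1-\epsilon^2/4}. \tag{11}$$

A node is atypical if it splits its cell $C$ on a noise variable $j$ and $(C,j)$ is atypical.

**Lemma 5.** *For every $\delta>0$ there is $D_0$ such that, with high probability, in every tree the atypical nodes of depth at least $D_0$ cover volume at most $\delta$.*

*Proof.* Fix $N$ with $N\epsilon^2/4>\beta$. Fix positions $t_1,\ldots,t_N$ of depth below $k_n$, none equal to or an ancestor of another. We claim that, uniformly over these positions,

$$\Pr(\text{the tree is regular and }t_1,\ldots,t_N\text{ are atypical nodes})\le p^{-N\epsilon^2/4+o(1)}. \tag{12}$$

On this event, let $j_k$ be the split variable at $t_k$ and put $W=\{j_1,\ldots,j_N\}$; the $j_k$ need not be distinct. Record which strict ancestors of the $t_k$ are split on a member of $W$, and on which member. A variable occurs at most once on a path, so there are at most $(k_n+1)^{N^2}=p^{o(1)}$ records. No record places $j_k$ above $t_k$.

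Now fix $j_1,\ldots,j_N$ and such a record, and construct cells from the root downwards. At a recorded ancestor, split as recorded. At any other strict ancestor, split on the best eligible candidate outside $W$. Abandon the construction if a step is impossible. On the event in (12) with these variables and this record, the construction reproduces the true cells $C_1,\ldots,C_N$ at $t_1,\ldots,t_N$.

The construction reads the $h_i$, the $\zeta_i$, the lists and the columns outside $W$. It reads column $j_k$ only in rows of cells that it splits on $j_k$. Such a cell is neither above nor below $t_k$, so it is disjoint from $C_k$. Hence the entries $x_{ij_k}$ with $\mathbf x_i\in C_k$ have not been read. They are distinct for distinct $k$, because the $C_k$ are disjoint.

The next entries to be read are always determined by those already read, so the unread entries remain independent uniform signs. Balance of each $C_k$ is determined by what has been read. Thus (11) applies independently to the $N$ pairs $(C_k,j_k)$. Summing over the $p^{N+o(1)}$ choices of variables and records proves (12).

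Choose $D_0$ with $N2^{-D_0}\le\delta/2$. Consider the topmost atypical nodes among those of depth at least $D_0$. Let $\Sigma$ be the sum, over ordered $N$-tuples of distinct such nodes, of the product of their volumes. If these nodes cover more than $\delta$, then $\Sigma\ge(\delta/2)^N$. The volumes of all positions of depth below $k_n$ sum to $k_n$, so (12) gives

$$\mathbb E(\Sigma\,\mathbf 1_{\rm regular})\le k_n^Np^{-N\epsilon^2/4+o(1)}=o(1/M_n).$$

Markov's inequality and a union bound over the trees finish the proof. ∎

**Proposition 2.** *For every $\delta>0$ there is $D$ such that the following holds with high probability. In every tree, the nodes of depth at least $D$ that make a hidden split and the leaves with non-terminal faces together cover a set $\mathcal E$ of volume at most $\delta$.*

*Proof.* Assume that all trees are regular with $\eta=\epsilon^2/8$. For a blind split $(F,v)$ and a node $C$ with $F\subseteq F(C)$, put $b(C)=G(\phi_{C\cap F,v})$. A split on a relevant variable leaves $b$ unchanged in a child whose face still contains $F$. At a noise split that is not atypical, (9) gives

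$$b(C_\pm)=\frac{b(C)\pm G(\psi x_j)}{\sqrt2},\qquad \big||G(\psi x_j)|-\sqrt2|\lambda|\big|\le2\epsilon . \tag{13}$$

Note that the map $x\mapsto(x+x_0)/\sqrt2$ has fixed point $x_0/\rho_0$.

*Hidden splits.* Take $D_0$ from Lemma 5. By Lemma 2 and a union bound over polynomially many cells and trees, there is a constant $A$ such that with high probability $|b|\le A$ at every node of depth $D_0$, for every $(F,v)$. Suppose that a node $C$ of depth at least $D$ makes the hidden split $(F,v)$, and that it has no atypical ancestor of depth at least $D_0$. At least $D-D_0-s$ of these ancestors make noise splits. By (10) and (13),

$$|b(C)|\le A\,2^{-(D-D_0-s)/2}+\sqrt2-2\epsilon .$$

For large $D$ this contradicts Lemma 3(c). So hidden splits of depth at least $D$ cover volume at most $\delta$.

*Non-terminal leaves.* By (10), there is $\ell$ such that $\ell$ iterations of $x\mapsto(x+\sqrt2|\rho|-2\epsilon)/\sqrt2$, started at zero, exceed $\sqrt2+2\epsilon$ for every non-hidden blind split. Call a position $t$ *$v$-favorable* if the lists at $t$ and its descendants fewer than $\ell$ levels below avoid $S$, while those exactly $\ell$ levels below meet $S$ in $\{v\}$. This has probability at least a constant $\pi>0$.

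Suppose that node $t$ has depth at most $k_n-3-\ell$, admits a non-hidden split on $v\in S$, and is $v$-favorable. Descend $\ell$ levels, following the child with larger $|b|$ if the split is blind, and any child if it is visible. Either the path meets an atypical node, or it ends in a cell $C$ with $|G(\phi_{C,v})|>\sqrt2+2\epsilon$. In the latter case, by Lemma 3(b), $C$ is split on $v$ or is atypical. So a fraction at least $2^{-\ell}$ of node $t$ meets an atypical node or a relevant split within these $\ell+1$ levels.

Put $\delta'=\pi\delta2^{-\ell-2}$, fix an integer $K>s/\delta'$, and consider the depths $d_k=k_n-3-k(\ell+1)$ for $k=1,\ldots,K$. They tend to infinity, and $2^{d_k}=\Omega(H^2)$. By Lemma 5, we may assume that atypical nodes of depth at least $d_K$ cover volume at most $\delta'$.

Let $V_k$ be the volume of the nodes of depth $d_k$ with non-terminal faces, and assign to each of them a variable $v$ with a non-hidden split. Given the data, the $h_i$ and the lists above depth $d_k$, these nodes are favorable independently. By Hoeffding's inequality, with overwhelming probability the favorable ones have volume at least $\pi(V_k-\delta/2)$.

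If $V_k\ge\delta$, a set of volume at least $2\delta'-\delta'=\delta'$ therefore meets a relevant split at depths $d_k,\ldots,d_k+\ell$. Every point meets at most $s$ relevant splits, and $K\delta'>s$. Hence some $V_k<\delta$. Below a terminal face, the first relevant split is necessarily hidden. Thus $\mathcal E$ has volume at most $2\delta$, which suffices because $\delta$ is arbitrary. ∎

### B.5 Proof of Theorem 1

Write $g_{(m)}$ and $\bar g_{(m)}$ for the functions $g_T$ and $\bar g_T$ of the $m$th tree. By Lemma 3(a), we may replace $\hat\mu_{(m)}$ by $g_{(m)}$ with a uniform error $o_p(1)$.

*The criteria.* The penalty in (1) is at most $8\cdot2^{k_n}=o(n)$. There are at most $(p+1)^{2^{k_n}}=e^{o(n)}$ trees of depth at most $k_n$. By Hoeffding's inequality, uniformly over pairs of them,

$$\frac1n\sum_i\{y_i-g_{T_1}(\mathbf x_i)\}\{y_i-g_{T_2}(\mathbf x_i)\}=\|y-\mu\|^2+\langle\mu-g_{T_1},\mu-g_{T_2}\rangle+o_p(1).$$

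Multiply by $w_{(m)}w_{(m')}$ and sum over pairs of trees in the forest. Criterion (1) divided by $n$ is then $\|y-\mu\|^2+L_n(\mathbf w)+o_p(1)$, uniformly in $\mathbf w$. Hence $L_n(\widehat{\mathbf w})-\inf_{\mathcal H}L_n=o_p(1)$.

*Lower bound.* We show, for $\beta\ge0$, that

$$\max_m{\rm dist}(\bar g_{(m)},K_\beta)=o_p(1). \tag{14}$$

Fix $\delta$ and take $D$ from Proposition 2. There are finitely many templates of depth $D$. By Proposition 1(a), with high probability the first $D$ levels of every tree form a template $T$ with $c(T)\le\beta$.

Fix a tree. Call a value $\omega$ of the noise variables *bad* if $(\mathbf x_S,\omega)\in\mathcal E$ for some $\mathbf x_S$. The bad values have probability at most $2^s\delta$. For each leaf $C$ of $T$, draw $\omega$ uniformly among the values allowed by $C$, and resolve the noise splits below $C$ according to $\omega$. What remains is a tree on $F(C)$ that uses only relevant variables. Unless $\omega$ is bad, it has no hidden split and all its leaves are terminal. If $\omega$ is bad, replace it by any tree with these two properties.

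Attaching these trees to $T$ gives a random completion $T'$. The average of $\bar g_{T'}$ over the draws lies in $K_\beta$, and differs pointwise from $\bar g_{(m)}$ by at most $2^{s+1}\delta$. This proves (14). By Jensen's inequality and convexity of $K_\beta$, uniformly over $\mathcal H$,

$$L_n(\mathbf w)^{1/2}\ge\Big\|\sum_mw_{(m)}\bar g_{(m)}-\mu\Big\|-o_p(1)\ge R(\beta)^{1/2}-o_p(1).$$

*Upper bound.* It suffices to show, for every $0\le\beta'<\beta$ and $g\in K_{\beta'}$, that

$$\inf_{\mathbf w\in\mathcal H}\|\hat\mu_{\mathbf w}-g\|=o_p(1). \tag{15}$$

The functions $g$ satisfying (15) form a closed convex set. We may therefore take $g=\bar g_{T'}$, where $T'$ completes a template of cost at most $\beta'$.

Fix $\delta$, take $D$ from Proposition 2, and take $T''$ from Lemma 4. Divide the noise variables into a fixed number $N$ of nearly equal blocks. By Proposition 1(b), with high probability there is, for each block, a tree beginning with $T''$ with placeholders filled from that block.

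Outside $\mathcal E$, a terminal face at depth at least $D$ is never split on a relevant variable. The function $g_{(m)}$ of each selected tree thus agrees with the corresponding copy of $g_{T'}$ outside volume $2\delta$. Given $\mathbf x_S$, these $N$ copies are independent, bounded by one, and have mean $\bar g_{T'}$. The average of the selected trees is therefore within $2\sqrt{2\delta}+N^{-1/2}+o_p(1)$ of $\bar g_{T'}$. This proves (15).

For $\mathcal H_a=(1+a)\mathcal H-a\mathcal H$, apply (14) and (15) to both terms. All error bounds, including those for the criteria, change only by factors depending on $a$. ∎

### B.6 Proof of Theorem 2

Since $g_T$ is an orthogonal projection of $\mu$,

$$\langle\mu,\mu-\bar g_T\rangle=\langle\mu,\mu-g_T\rangle=\|\mu-g_T\|^2. \tag{16}$$

So $R(\beta)>0$ whenever $\|\mu-g_{T'}\|^2$ is bounded away from zero over the completions defining $K_\beta$. The case of constant $\mu$ is trivial. Otherwise, let $\epsilon_0$ be the least positive value of $|F|\,{\rm Var}(\mu\mid F)$ over faces $F$. A tree $T$ on the relevant variables that is not exact has $\|\mu-g_T\|^2\ge\epsilon_0$.

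(a) Take an exact tree $T$ with $\kappa$ blind nodes. Following Bang (1951), choose signs $\varepsilon_t$ that maximize the norm of $v=\sum_t\varepsilon_t\phi_t$, summed over these nodes. Flipping one sign shows that $\varepsilon_t\langle v,\phi_t\rangle\ge1$. So $z=0$ and $u=\sqrt2v$ are feasible. The $\phi_t$ on one level are orthonormal and there are at most $s$ levels, whence $c(T)\le2\|v\|^2\le2s\kappa$.

A blind split of a face with one free relevant variable is never needed, so $\kappa\le2^{s-1}-1$. Finally, a tree beginning with $T$ has $g_{(m)}=\mu$. Consistency for $\beta>2s\kappa$ thus follows from Proposition 1(b) and the first step of Appendix B.5, neither of which uses Condition 3.

(b) The one-leaf template has cost zero, so an exact completion gives $R(0)=0$. Suppose that there is none. If $T$ has no hidden split, fixing the placeholders in a completion $T'$ of $T$ gives a completion of the one-leaf template. Hence $\|\mu-g_{T'}\|^2\ge\epsilon_0$.

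Now let $T$ have a hidden node $t$ with variance effect $\rho$, and let $(z,u)$ be feasible. Put $g=z+u$ and $g_0=\sqrt2\sum_l{\rm sign}\langle g,\phi_l\rangle\,\phi_l$, summed over the noise nodes. Then $\|g_0\|^2\ge2r$ and $\langle g_0,g-g_0\rangle\ge0$. By (5),

$$|\langle g_0,\phi_t\rangle|\le\sqrt2|\rho|\sum_{k\ge1}2^{-k/2}=\sqrt2|\rho|/\rho_0 .$$

Therefore

$$\|z\|^2+\|u\|^2-r\ge\tfrac12\|g\|^2-r\ge\tfrac12\|g-g_0\|^2\ge(1-|\rho|/\rho_0)^2 .$$

For small $\beta>0$, templates of cost at most $\beta$ thus have no hidden split, and $R(\beta)>0$.

For equal weights, use (16), the identical distribution of the trees, and (14) for a single tree:

$$\|\mu\|\{\mathbb EL_n(\mathbf w_0)\}^{1/2}\ge\mathbb E\langle\mu,\mu-\hat\mu_{(1)}\rangle=\mathbb E\|\mu-g_{(1)}\|^2+o(1)\ge R(0)-o(1).$$

(c) By (5), the $\phi_t$ of all null nodes are now orthonormal. The construction in (a) gives $R(2\kappa)=0$.

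Let a template have $k_0$ blind nodes with no noise ancestor and $k_1$ other blind nodes. For a feasible pair, every null node has $\langle z,\phi_t\rangle^2+\langle u,\phi_t\rangle^2\ge1$. At the first $k_0$ nodes, $\phi_t=\Pi_\emptyset\phi_t$, so $\langle z,\phi_t\rangle=0$ and the sum is at least 2. There are at least $r$ noise nodes. Bessel's inequality gives

$$c(T)\ge2k_0+k_1. \tag{17}$$

A completion $T'$ adds no blind splits, since they are all hidden. Suppose that $\|\mu-g_{T'}\|^2<\epsilon_0/2$. Then $\mu$ is constant on every leaf with no noise ancestor. Consider a topmost noise node, with face $F$. Each of its two subtrees becomes exact on $F$ for some value of the placeholders, since otherwise it would contribute at least $\epsilon_0/2$ to the error.

Replace each such node by the one of these two exact trees with fewer blind splits. The result is an exact tree with at most $k_0+k_1/2$ blind splits. By (17), $c(T)\ge2\kappa$. Hence $R(\beta)>0$ for $\beta<2\kappa$. ∎

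### B.7 Proof of Theorem 3

A relevant split is blind exactly when at least two relevant variables are free, and then $\rho=0$. So Condition 3 holds and $\kappa=2^{s-1}-1$. The proof of Theorem 2(c) shows that $R(\beta)=0$ if and only if $\beta\ge2^s-2$.

The function $g_{T'}$ equals $\mu$ on leaves that fix all of $S$, and zero elsewhere. Reaching such a leaf takes $s-1$ blind splits. By (17), $K_\beta=\{0\}$ for $\beta<s-1$.

Next consider the template consisting of a single path with $d\ge s-1$ noise splits, followed by splits on $x_1,\ldots,x_{s-1}$. Let $l$ run over its noise nodes and $t$ over its blind nodes. Put $\lambda=\sqrt2/(2-2^{-d})$ and

$$z=\sum_l\frac{\phi_l}{\sqrt2}+\lambda\sum_t(1-\Pi_\emptyset)\phi_t,\qquad u=\sum_l\frac{\phi_l}{\sqrt2}+\lambda\sum_t\phi_t .$$

Each $\phi_t$ is the normalized indicator of one value of $(\xi_1,\ldots,\xi_d)$ times a function of $\zeta$. These functions of $\zeta$ are orthonormal and orthogonal to $y$. Thus $\|\Pi_B\phi_t\|^2=2^{|B|-d}$, and all cross terms between different nodes vanish. The node constraints in (4) hold with equality. Since $(2^k-1)/k$ increases in $k$ and $\lambda^2(1-2^{-d})\le1/2$,

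$$\|\Pi_Bz\|^2\le\frac{|B|}2+(s-1)\lambda^2\,\frac{2^{|B|}-1}{2^d}\le\frac{|B|}2+\frac{(s-1)|B|}{2d}\le|B| .$$

So the pair is feasible, with objective $\beta_d=2(s-1)/(2-2^{-d})$.

The completion has $\bar g_{T'}=2^{-d}\mu\mathbf 1_F$, where $F$ fixes $x_1,\ldots,x_{s-2}$ as the path does. Averaging over $F$ gives $2^{-d-s+2}\mu\in K_{\beta_d}$. As $\beta_d\downarrow s-1$, part (a) follows. Also $0\in K_{\beta_d}$, so $\mu\in(1+a)K_{\beta_d}-aK_{\beta_d}$ once $1+a\ge2^{d+s-2}$. Part (c) now follows from Theorem 1.

For (b), let $s=2$ and $\beta<2$. By (17), a template of cost at most $\beta$ has at most one blind node. If it has none, then $\bar g_{T'}=0$. Otherwise the blind node $t$ lies below $d\ge1$ noise splits, and $\bar g_{T'}=2^{-d}\mu$.

The function $(1-\Pi_\emptyset)\phi_t$ has squared norm $1-2^{-d}$, is orthogonal to the vectors of all noise nodes, and has the same inner product with a feasible $z$ as $\phi_t$ does. Bessel's inequality gives

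$$c(T)\ge\min_{|z_t+u_t|\ge\sqrt2}\Big(\frac{z_t^2}{1-2^{-d}}+u_t^2\Big)=\frac2{2-2^{-d}} .$$

The path template attains this bound. Hence $K_\beta$ is the segment from $0$ to $2^{-d}\mu$, with $d$ as in the statement, and (b) follows. ∎

## References

Bang, T. (1951). A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2, 990–993.

Beck, E., Kozbur, D. and Wolf, M. (2023). Hedging forecast combinations with an application to the random forest. arXiv:2308.15384.

Blum, R., Hiabu, M., Mammen, E. and Meyer, J. T. (2024). Pure interaction effects unseen by random forests. arXiv:2406.15500.

Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. *Annals of Applied Probability*, 16, 1–14.

Breiman, L. (2001). Random forests. *Machine Learning*, 45, 5–32.

Chen, X., Klusowski, J. M. and Tan, Y. S. (2023). Error reduction from stacked regressions. arXiv:2309.09880.

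Chen, X., Yu, D. and Zhang, X. (2023). Optimal weighted random forests. arXiv:2305.10042. Revised version in *Journal of Machine Learning Research*, 25(320), 1–81, 2024.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 50, 3415–3438.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46, 401–407.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119, 525–537.

Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. *Conference on Learning Theory*. arXiv:2007.03210.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

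Winham, S. J., Freimuth, R. R. and Biernacka, J. M. (2013). A weighted random forests approach to improve predictive performance. *Statistical Analysis and Data Mining*, 6, 496–505.
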